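# ONE-PASS SELECTION OF D-OPTIMAL SUBMEASURES: THE EXACT ASYMPTOTIC EFFICIENCY OF STEADY RULES IN RANDOM ORDER

Claude

*Autonomous unpublished manuscript*

## FOREWORD

A finite population of known size is inspected once, in uniformly random order. At most $n$ objects are selected, irrevocably, in order to estimate $d$ regression parameters. This paper finds the expected D-efficiency, relative to the optimal submeasure, that can be guaranteed by rules which select at a steady rate, in the limit $d\to\infty$, $n/(d\ln d)\to\infty$. Over all populations of full rank the answer is

$$\min_{0<\beta<1}\left(\frac{\beta\ln(1/\beta)}{1-\beta}\right)^{\beta}=0.8189\ldots$$

The exact value is also found under any known bound on the share of leverage carried by a few objects. It is attained by a threshold recursion of Gaivoronski's type. For rules free of the rate restriction, the worst-case value is shown to lie between $0.8189$ and $0.8503$, but is not determined.

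## CONTENTS

1. Introduction
2. Bounds on the attainable efficiency
3. Stochastic selection method
4. Dependence of the efficiency on concentration
5. Numerical values

## 1. INTRODUCTION

A stochastic method for maximizing a concave function of a bounded measure was proposed in [1]. Its motivating example comes from finite population sampling [2,3]. Given vectors $h_1,\dots,h_N$ spanning $\mathbb R^d$ and an integer $n$ with $d\le n\le N$, solve

$$\max_x\ \ln\det\sum_{i=1}^N x_iA_i,\qquad A_i=h_ih_i^T, \tag{1}$$

subject to

$$0\le x_i\le 1,\qquad \sum_i x_i=n. \tag{2}$$

A solution $x^*$ is an optimal submeasure. Its matrix $M^*=\sum x_i^*A_i$ is unique. A sample of at most $n$ objects, whose matrices $A_i$ add up to $M$, has the D-efficiency

$$\mathrm{eff}=(\det M/\det M^*)^{1/d}\le 1. \tag{3}$$

The method of [1] examines one random point at a time and compares a quadratic form with an adjustable level. Pronzato [4] and Pronzato and Wang [5] use recursions of this kind to draw the sample itself from a stream. Their results are limit theorems for a fixed distribution and a fixed dimension. They leave open what one pass can achieve on an arbitrary population, where a few objects may carry much of the information.

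In this paper the objects arrive in uniformly random order. This covers independent samples from any distribution, by conditioning on the set of values. A *rule* knows $N,n,d$ and may be randomized. It accepts or rejects each object on arrival, and accepts at most $n$.

A rule is *$\delta$-steady* if, for every $s$, it never selects more than $ns/N+\delta n$ out of $s$ consecutive objects. This is a finite-sample form of the property, built into [1,4,5], that the selected fraction settles at a prescribed value. It is also the constraint on a laboratory with fixed throughput and room for $\delta n$ waiting objects.

Let $\ell_i=h_i^T(M^*)^{-1}h_i$ be the leverages. Define the *concentration* of the population by

$$\theta_\delta=\frac1d\,\bigl(\text{sum of the }\lfloor\delta n\rfloor\text{ largest }\ell_i\bigr),\qquad 0<\delta\le1. \tag{4}$$

It lies in $[0,1]$. The answer is expressed through the function

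$$R(a)=\left(\frac{1-a}{a}\,\ln\frac1{1-a}\right)^{1-a},\qquad R(0)=1, \tag{5}$$

which decreases up to a point $a^*\approx0.66$ and has there its minimum

$$R^*=R(a^*)=0.8189\ldots \tag{6}$$

The main result, Theorem 3, concerns the limit in which $d\to\infty$ and $n/(d\ln d)\to\infty$, and then $\delta\to0$. In this limit, the best expected efficiency that a $\delta$-steady rule can guarantee over populations with $\theta_\delta\le\theta$ equals $R(\min\{\theta,a^*\})$. Over all populations it equals $R^*$. The guarantee holds in finite samples, up to an error independent of $N$ and of the lengths of the vectors. The matching examples have $N$ exponential in $d$.

With the whole population at hand, efficiency $1-o(1)$ is attainable once $n/d\to\infty$ [6]. For $d=1$ one pass attains it too, by Kleinberg's multiple-choice secretary theorem [7]. Concave objectives in random order are treated in [8,9], under boundedness and Lipschitz assumptions or assumptions that make single objects negligible. Online design in adversarial order is treated in [10], for a regularized logarithm of the determinant and with bounds that depend on the range of $|h_i|$. None of these results gives a constant efficiency (3) in one pass for arbitrary populations.

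Several tools are borrowed. Long vectors that make a hidden subspace worthless appear in the lower bounds of [11], and the gradual elimination of coordinates recalls the triangular example of [12]. Screening by online leverage follows [13]. Lemma 2 is the leave-one-out argument of [14]. The initial basis is a barycentric spanner [15], analysed by the sampling argument of [16]. The level is handled by the usual quadratic drift estimate [17]. The new ingredients are a time-dependent weight on the exceptional objects and the matrix inequality of Lemma 1, which shows that this weight is exactly right.

Section 2 proves the upper bounds. Section 3 gives the method and its guarantee. Section 4 combines the two, and Section 5 tabulates the result.

## 2. BOUNDS ON THE ATTAINABLE EFFICIENCY

The optimality conditions for (1)-(2), a special case of [1, Theorem 2], give a level $c^*$ such that $x_i^*=1$ when $\ell_i>c^*$ and $x_i^*=0$ when $\ell_i<c^*$. Since $\sum x_i^*\ell_i=d$, we have $c^*\le d/n$, and the $n$ largest leverages add up to $d$. It follows that

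$$\ell_i\le d/n\ \text{ if } x_i^*<1,\qquad A_i\preceq M^*\ \text{ for all } i. \tag{7}$$

We take $x^*$ to be a vertex of the polytope of solutions. It then has at most $d(d+1)/2+1$ fractional coordinates, so its support contains at most $3n^2$ objects.

For $0\le a<1$ put

$$p_a(t)=\frac{1-a}{1-at},\qquad q(a)=\int_0^1p_a(t)\,dt,\qquad F(a)=(1-a)\ln q(a)=\ln R(a),$$

and define the affine function

$$T_a(\theta)=(1-\theta)(1+\ln q(a))-\frac1{q(a)}\int_0^1p_a(t)^2(1-\theta t)\,dt. \tag{8}$$

Then

$$T_a(a)=F(a),\qquad T_a(\theta)\le F(\theta)\le0. \tag{9}$$

The equality holds because $p_a(t)(1-at)=1-a$. For the first inequality, combine $\ln q(\theta)\ge \ln q(a)+1-q(a)/q(\theta)$ with the Cauchy-Schwarz bound $q(a)^2\le q(\theta)\int p_a^2/p_\theta$.

Thus $F$ is convex and $T_a$ is its tangent at $a$. On $(0,1)$ the function $F$ is analytic and negative, and it tends to zero at both ends. Hence it has a unique minimizer $a^*$, and $T_{a^*}\equiv\ln R^*$. The slope of $T_{2/3}$ is

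$$\frac{2-\ln3}{2\ln3}-1-\ln\frac{\ln 3}{2}=0.009\ldots>0,$$

so $a^*<2/3$. Since $T_0(\theta)=-\theta/2$, the slope of $T_a$ lies in $[-1/2,0]$ for $0\le a\le a^*$.

We also need

$$u(a)=\frac{2}{1+\sqrt{(1+a)/(1-a)}},\qquad U(a)=u(a)^{1-a}.$$

**THEOREM 1.** Fix $a,\delta\in(0,1)$, and let $d\to\infty$ and $n/d\to\infty$. For each pair $(d,n)$ there are two finite families of populations, each family having a common size $N$ and all members satisfying $\theta_\delta\le a+\delta$, such that:

1) every $\delta$-steady rule has $E\,\mathrm{eff}\le (q(a)+\delta)^{1-a}+o(1)$ on some member of the first family;

2) every rule has $E\,\mathrm{eff}\le U(a)+o(1)$ on some member of the second family.

The terms $o(1)$ do not depend on the rule.

**PROOF.**

1\. Put $k=\lfloor ad\rfloor$, $m=d-k$ and $\nu=\lceil n/m\rceil$. Each family is indexed by the $m$-element sets $S$ of coordinates. The population with index $S$ contains the $k$ *exceptional* vectors $ne_j$, $j\notin S$. It also contains *ordinary* vectors, which do not depend on $S$:

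- in the first family, $n$ copies of every vector in $\{0,\pm1\}^d$ with exactly $m$ nonzero coordinates;
- in the second family, $\nu$ copies of every vector $\sqrt m\,e_j$, $1\le j\le d$.

Every ordinary vector has leverage at most $d/n$. This follows from (7) if one of its copies has weight below 1, and from $\nu A_i\preceq M^*$ otherwise. Exceptional vectors have leverage at most 1. Hence $\theta_\delta\le a+\delta$.

Give weight 1 to the exceptional objects, and spread the weight $n-k$ equally over the ordinary objects supported in $S$. This shows that $\det M^*\ge n^{2k}(n-k)^m$.

For the selected sample put $Z=m^{-1}\sum_{j\in S}M_{jj}$. Hadamard's inequality and the inequality of the means give $\det M\le(n^2+nd)^kZ^m$. Choose $S$ uniformly at random. By Jensen's inequality,

$$E\,\mathrm{eff}\le\left(1+\frac dn\right)\left(\frac{EZ}{n-k}\right)^{m/d}. \tag{10}$$

It suffices to bound this average over $S$.

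Say that the stream is in stage $i$ when exactly $i$ exceptional objects have appeared. Given all that the rule has seen in stage $i$, the set $S$ is uniform among the $m$-element subsets of the $d-i$ coordinates not yet excluded. Ordinary vectors have squared length $m$. So an ordinary object selected in stage $i$ contributes to $Z$, in conditional expectation, at most

$$w_i=\frac m{d-i}.$$

These numbers increase to $w_k=1$.

2\. Consider the first family. Let $n_i$ be the number of ordinary objects selected in stage $i$. The $i$-th exceptional object has expected position $i(N+1)/(k+1)$. Steadiness therefore gives

$$E(n_i+\dots+n_k)\le n\left(1-\frac i{k+1}+\delta\right).$$

Summation by parts yields

$$\frac{EZ}n\le\frac1n\sum_{i=0}^kw_iEn_i\le\frac1{k+1}\sum_{i=0}^kw_i+\delta\ \longrightarrow\ q(a)+\delta .$$

With (10) this proves 1).

3\. In the second family, an object whose coordinate is already excluded contributes nothing to $Z$. The expected number of other ordinary objects in stage $i$ is $\nu(d-i)/(k+1)$. At most $n$ objects are selected, so for every $w\ge0$

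$$\frac{EZ}{n}\le w+\frac{\nu m}{n(k+1)}\sum_{i=0}^k\left(1-\frac w{w_i}\right)_+\ \longrightarrow\ w+\int_0^1\left(1-\frac w{p_a(t)}\right)_+dt .$$

The number $u=u(a)$ satisfies

$$\int_{1-u}^1\frac{dt}{p_a(t)}=u+\frac{au^2}{2(1-a)}=1.$$

For $w=p_a(1-u)$ the limit above therefore equals $u$. With (10) this proves 2). ∎

## 3. STOCHASTIC SELECTION METHOD

For a singular matrix $X\succeq0$, the symbol $X^{-1}$ denotes the inverse on the range of $X$, and $h^TX^{-1}h=\infty$ for $h$ outside this range. This form is the limit of $h^T(X+\sigma I)^{-1}h$ as $\sigma\downarrow0$. It is nonincreasing in $X$, and it is at most $\eta$ exactly when $hh^T\preceq\eta X$.

The idea of the method is as follows. A short initial part of the stream provides a test that divides the remaining objects into a few *heavy* ones and many *light* ones. All heavy objects are selected. The light ones are selected by a recursion like that of [1, Section 4], in which the heavy objects seen so far act as prior information. At the fraction $t$ of the stream this prior information receives the weight $p_a(t)^2/q(a)$. For $a>0$ it is thus discounted early and exaggerated late.

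The parameters are a number $a\in[0,a^*]$ and an integer $J$. Put

$$\varepsilon=1/J,\qquad \eta=\varepsilon^4,\qquad b=(1-3\varepsilon)n/N,\qquad \rho=\varepsilon d/n,$$

$$L_0=\lfloor N/n^3\rfloor,\qquad L_1=\lfloor\varepsilon N\rfloor,\qquad L=\lfloor\varepsilon(1-2\varepsilon)N\rfloor,$$

$$p_j=p_a(j/J),\qquad \bar q=\varepsilon\sum_{j=0}^{J-1}p_j .$$

**Step 1.** Reject the first $L_0$ objects. Choose among them a basis of their span in which each of them has coordinates at most 2 in absolute value. A basis of maximal volume will do, and a suitable basis can be found in polynomial time [15]. Let $K$ be the sum of $hh^T$ over this basis, and let $G_0=n^{-4}K$.

**Step 2.** Start from $G=G_0$. At positions $L_0+1,\dots,L_1$, select $h$ if $h^TG^{-1}h>\eta$, and in that case add $hh^T$ to $G$. After position $L_1$ the matrix $G$ stays fixed.

**Step 3.** Call a later object heavy if $h^TG^{-1}h>\eta$, and light otherwise. Select every heavy object. If Steps 2 and 3 together call for more than $\varepsilon n$ selections, stop the whole procedure instead.

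**Step 4.** Divide the light objects, as they arrive, into blocks $j=0,\dots,J-1$ of $L$ objects each, and reject those left over. Let $H_j$ be $G$ plus the matrices of the heavy objects that precede the first object of block $j$. In this block use

$$B=B_j=(p_j^2/\bar q)H_j,\qquad X_0=\varepsilon L\,B,\qquad c_0=0.$$

Number the objects of the block by $s=1,\dots,L$, and select those with $z_s=1$, where

$$z_s=\mathbf 1\{h_s^TX_{s-1}^{-1}h_s>c_{s-1}\}, \tag{11}$$

$$X_s=\frac s{s+1}X_{s-1}+\frac1{s+1}\,(B+Nz_sA_s), \tag{12}$$

$$c_s=\max\{0,\ c_{s-1}+\rho(z_s-b)\}. \tag{13}$$

Step 1 is empty when $N<n^3$. After it, the method stores $O(d^2)$ numbers.

**THEOREM 2.** Assume that

1. the vectors $h_1,\dots,h_N$ span $\mathbb R^d$ and arrive in uniformly random order;
2. $0\le a\le a^*$ and $J\ge20$;
3. $2\le n\le N$ and $n\ge J^7d\ln n$.

Then the method selects at most $n$ objects, is $2\varepsilon$-steady, and satisfies

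$$E\,\mathrm{eff}\ \ge\ \exp T_a(\theta_\varepsilon)-C\sqrt\varepsilon, \tag{14}$$

where $C$ is an absolute constant. In particular:

1) if $\theta_\varepsilon\le a$, then $E\,\mathrm{eff}\ge R(a)-C\sqrt\varepsilon$;

2) if $a=a^*$, then $E\,\mathrm{eff}\ge R^*-C\sqrt\varepsilon$, whatever the concentration.

The proof rests on four lemmas. The assumptions of the theorem are in force in Lemmas 3 and 4, and all constants in $O(\cdot)$ are absolute.

The first lemma produces the exact constant. Its three matrices will be the light part of the optimum, the heavy part already seen, and the heavy part still to come. They need not commute.

**LEMMA 1.** Let $V_1,V_2,V_3,X\succeq0$, where $V_1+V_2+V_3=I$ and the range of $X$ contains the ranges of $V_1$ and $V_2$. Let $0<p\le1$, $q>0$ and $Y=X+(1-p)V_2+V_3$. Then $Y\succ0$ and

$$\ln\det Y+\operatorname{tr}X^{-1}(qV_1+p^2V_2)\ \ge\ (1+\ln q)\operatorname{tr}V_1+p\operatorname{tr}V_2. \tag{15}$$

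**PROOF.** A vector annihilated by $Y$ is annihilated by $X$ and $V_3$, hence also by $V_1$ and $V_2$, and so it is zero.

Let $D$ be symmetric and let $V$ be $V_1$ or $V_2$. Expanding the squared Frobenius norm of $(tX^{-1/2}-X^{1/2}D)V^{1/2}$ gives

$$t^2\operatorname{tr}X^{-1}V\ge2t\operatorname{tr}DV-\operatorname{tr}DXDV .$$

Add the inequalities for $(t,V)=(\sqrt q,V_1)$ and $(p,V_2)$, and use $V_1+V_2\preceq I$:

$$\operatorname{tr}X^{-1}(qV_1+p^2V_2)\ge2\operatorname{tr}D(\sqrt q\,V_1+pV_2)-\operatorname{tr}D^2X. \tag{16}$$

Work in an orthonormal eigenbasis of $Y$ and take $D$ diagonal. Then $\ln\det Y$ and the right sides of (15) and (16) are sums over diagonal positions. Fix one position, and let $v_1,v_2,v_3,x,y$ be the entries there. Put

$$w=v_1+pv_2,\qquad g=\sqrt q\,v_1+pv_2 ,$$

so that $y=x+1-w$.

If $w=0$, choose the entry of $D$ to be zero. Then $\ln y\ge0$, which is what this position requires.

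If $w>0$, then $x>0$ by the assumption on ranges. Choose the entry of $D$ to be $g/x$. Concavity of the logarithm gives $\ln y\ge w\ln(x/w)$. Hence

$$\ln y+\frac{g^2}x\ \ge\ w\ln\frac xw+w\left(1+\ln\frac{g^2}{wx}\right)=w+2w\ln\frac gw\ \ge\ w+v_1\ln q .$$

The last step holds because $g/w$ is the mean of $\sqrt q$ and $1$ with weights $v_1/w$ and $pv_2/w$. Summing over the positions gives (15). ∎

**LEMMA 2.** Let $v_1,\dots,v_k$ be exchangeable random vectors in $\mathbb R^d$. Then:

1) $E\min\{1,\ v_k^T(\sum_{i<k}v_iv_i^T)^{-1}v_k\}\le2d/k$.

2) Let $s<k$ and $Q=\sum_{i>s}v_iv_i^T$. Let the random matrix $D\succeq0$ and the random set $\mathcal I\subset\{1,\dots,s\}$ satisfy $v_iv_i^T\preceq D$ for $i\in\mathcal I$. With determinants taken on the range of $D+Q$,

$$E\Bigl[\ln\det\Bigl(D+Q+\sum_{i\in\mathcal I}v_iv_i^T\Bigr)-\ln\det(D+Q)\Bigr]\le\frac{2ds}{k-s}.$$

**PROOF.** Let $g$ be the quadratic form in 1). Then $\min\{1,g\}\le2g/(1+g)$, and

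$$\frac g{1+g}=v_k^T\Bigl(\sum_{i\le k}v_iv_i^T\Bigr)^{-1}v_k,$$

both sides being 1 when $g=\infty$. The $k$ forms of the latter kind have equal expectations and add up to at most $d$. This proves 1).

By concavity, the difference in 2) is at most

$$\sum_{i\in\mathcal I}v_i^T(D+Q)^{-1}v_i\le\sum_{i\le s}\min\{1,v_i^TQ^{-1}v_i\}.$$

Apply 1) to each term. ∎

**LEMMA 3.** Let $W$ be the number of selections in Steps 2 and 3 when the stopping provision is ignored. Then $EW=O(\varepsilon^{-5}d\ln n)$.

**PROOF.**

1\. Call an object after position $L_0$ *large* if $h^TK^{-1}h>4d^3$. Join one such later position to the first $L_0$. Among these $L_0+1$ vectors take a basis of their span of maximal volume, breaking ties by labels. By symmetry, the later object belongs to this basis with probability at most $d/(L_0+1)$.

If it does not belong to the basis, Cramer's rule expresses it through at most $d$ of the first $L_0$ vectors with coefficients in $[-1,1]$. Its coordinates in the basis of Step 1 are then at most $2d$ in absolute value, so it is not large. The expected number of large objects is therefore at most $Nd/(L_0+1)\le dn^3$.

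2\. During Step 2, let $Z$ be the sum of $(8d^3/\eta)K$, the current $G$, and the matrices of the large objects rejected so far. Then $Z\succeq G$, and the two matrices have the same range. So

$$\Phi=\lim_{\sigma\downarrow0}\,[\ln\det(Z+\sigma I)-\ln\det(G+\sigma I)]$$

is finite and nonnegative. Initially $\Phi\le d\ln(1+8d^3n^4/\eta)=O(d\ln n)$.

For an arriving $h$ put $g=h^TG^{-1}h$ and $f=h^TZ^{-1}h\le g$. If $h$ is not large, then $f\le\eta/2$. We claim that the increment of $\Phi$ satisfies

$$\Delta\Phi+\frac\eta4\mathbf 1\{h\text{ is selected}\}\le\min\{1,f\}\,\mathbf 1\{h\text{ is large}\}. \tag{17}$$

There are three cases.

- If $h$ is selected and $f\le\eta/2$, then $\Delta\Phi\le\ln\frac{1+\eta/2}{1+\eta}\le-\eta/4$.
- If $h$ is selected and $f>\eta/2$, then $h$ is large, and $\Delta\Phi\le0$ because $Z\succeq G$.
- If $h$ is rejected, then $f\le\eta$. The increment is $\ln(1+f)$ if $h$ is large, and zero otherwise.

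Given the first $L_0$ objects, the large objects come in random order, and $Z$ dominates the sum of the matrices of the earlier ones. By Lemma 2, the $k$-th large object contributes at most $2d/k$ to the expected right side of (17). Part 1 and Jensen's inequality bound the total by $O(d\ln n)$. Summing (17), we find that the number $W_1$ of selections in Step 2 satisfies $EW_1=O(\eta^{-1}d\ln n)$.

3\. Let $L_0<s\le L_1$. The matrix $G$ only increases. So if the last object of the stream is heavy, it would also have passed the test used at position $s$. By symmetry, the latter event has the same probability as a selection at position $s$. Averaging over $s$, the expected number of heavy objects is at most

$$N\,EW_1/(L_1-L_0)\le2EW_1/\varepsilon. \qquad ∎$$

The last lemma shows that one block nearly solves a problem of the form (1)-(2) with prior information $B$.

**LEMMA 4.** Fix $B\succeq0$ and $N'$ vectors satisfying $h_i^TB^{-1}h_i\le9\eta$, where $(1-2\varepsilon)N\le N'\le N$. Let $\hat X$ maximize the determinant, taken on the range of $B$, over

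$$\mathcal X=\Bigl\{B+\sum x_iA_i:\ 0\le x_i\le1,\ \sum x_i\le n\Bigr\}.$$

Apply (11)-(13) to the first $L$ of these vectors in a uniformly random order, and put $\tilde X=B+J\sum_s z_sA_s$. Then:

1) any $t$ consecutive steps make at most $bt+\varepsilon^2n$ selections, and the whole block makes at most $\varepsilon(1-2\varepsilon)n$;

2) there is a random variable $\xi\ge0$ with $E\xi=O(\sqrt\varepsilon\,d)$ such that

$$\det(\tilde X+V)\ge e^{-\xi}\det(\hat X+V)\quad\text{for all } d\times d\text{ matrices }V\succeq0 .$$

**PROOF.** In parts 1-3 we work on the range of $B$, whose dimension is denoted by $r$. The case $r=0$ is trivial. Optimality of $\hat X$ gives

$$\operatorname{tr}\hat X^{-1}X\le r\qquad\text{for } X\in\mathcal X. \tag{18}$$

1\. Recursion (12) gives

$$(s+1)X_s=(\varepsilon L+s)B+N\sum_{i\le s}z_iA_i. \tag{19}$$

Hence $X_s\succeq B$, and $g_s=h_s^TX_{s-1}^{-1}h_s\le9\eta$. The level can rise only when it is below $9\eta$, so $0\le c_s\le9\eta+\rho$. By (13), the sum of $z_s-b$ over consecutive steps is at most

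$$9\eta/\rho+1\le9\varepsilon^3n+1\le\varepsilon^2n.$$

Since $bL\le\varepsilon(1-3\varepsilon)n$, assertion 1) follows. This argument applies to every order and uses no condition on $N'$.

Next, $c_s^2\le(c_{s-1}+\rho(z_s-b))^2$, $c_0=0$ and $(z_s-b)^2\le z_s+b$. Therefore

$$\sum_{s=1}^Lc_{s-1}(z_s-b)\ge-\frac\rho2\sum_{s=1}^L(z_s+b)\ge-\varepsilon^2d. \tag{20}$$

2\. Put $\Psi_s=(s+1)\ln\det X_s$. By (19) and $L\ge\varepsilon N/2$, the eigenvalues of $(sX_{s-1})^{-1}(B+Nz_sA_s)$ are at most

$$\frac{1+9\eta N}{\varepsilon L}\le2\varepsilon^5+18\varepsilon^2\le\varepsilon. \tag{21}$$

Use $\ln(1+y)\ge(1-\varepsilon)y$ on $[0,\varepsilon]$ and $(s+1)\ln(1+1/s)\le1+1/s$ in (12). This gives

$$\Psi_s-\Psi_{s-1}\ge\ln\det X_{s-1}+(1-\varepsilon)\bigl(\operatorname{tr}X_{s-1}^{-1}B+Nz_sg_s\bigr)-r-\frac rs. \tag{22}$$

Fix weights $\hat x_i$ that represent $\hat X$, and index them by the random order. Put $\kappa=(1-3\varepsilon)^2$. Rule (11) maximizes $z(g_s-c_{s-1})$ over $z\in[0,1]$, so

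$$z_sg_s\ge\kappa\hat x_sg_s+c_{s-1}(b-\kappa\hat x_s)+c_{s-1}(z_s-b).$$

Condition on the first $s-1$ objects. The mean of $\kappa\hat x_s$ is at most $\kappa n/(N'-L)\le b$. The mean of $N\hat x_sg_s$ is at least $\operatorname{tr}X_{s-1}^{-1}Q_s$, where $Q_s=\sum_{i=s}^{N'}\hat x_iA_i$.

Now apply the inequality $\ln\det X+\operatorname{tr}X^{-1}V-r\ge\ln\det V$ with $V=(1-\varepsilon)\kappa(B+Q_s)$. Lemma 2 with $D=B$ gives $E\ln\det(B+Q_s)\ge\ln\det\hat X-O(\varepsilon d)$. Thus (22) implies

$$E(\Psi_s-\Psi_{s-1})\ge\ln\det\hat X-O(\varepsilon d)-\frac ds+(1-\varepsilon)N\,E\,c_{s-1}(z_s-b).$$

By (21), $\hat X\preceq(1+9\eta n)B\preceq X_0$, so $\Psi_0\ge\ln\det\hat X$. Sum over $s$, use (20), and divide by $L+1$. Since $L\ge\varepsilon N/2\ge J^6/2$, we obtain

$$E\ln\det X_L\ge\ln\det\hat X-O(\varepsilon d).$$

By (19), $\tilde X\succeq(1-2\varepsilon)X_L$. The same estimate therefore holds for $\tilde X$.

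3\. Each object falls in the block with probability $L/N'\le\varepsilon$, and at most $\varepsilon n$ objects are selected. Hence $E\tilde X\in\mathcal X$. Let $\mu_1,\dots,\mu_r$ be the eigenvalues of $\hat X^{-1/2}\tilde X\hat X^{-1/2}$. Part 2 and (18) give

$$E\sum_k(\mu_k-1-\ln\mu_k)=O(\varepsilon d).$$

For $0<\tau<1$, minimization over $\mu>0$ shows that $\mu-1-(1-\tau)\ln\mu\ge-\tau^2$. Hence

$$(-\ln\mu)_+\le\tau+(\mu-1-\ln\mu)/\tau.$$

Taking $\tau=\sqrt\varepsilon$, we see that $\xi=\sum_k(-\ln\mu_k)_+$ has mean $O(\sqrt\varepsilon\,d)$.

4\. Let $Z$ be obtained from $\tilde X$ by replacing each $\mu_k$ with $\max\{1,\mu_k\}$. Then $Z\succeq\hat X$ and $Z\succeq\tilde X$. For $\sigma>0$, on the whole space,

$$\ln\frac{\det(Z+V+\sigma I)}{\det(\tilde X+V+\sigma I)}=\int_0^1\operatorname{tr}\bigl(\tilde X+t(Z-\tilde X)+V+\sigma I\bigr)^{-1}(Z-\tilde X)\,dt .$$

Over $V\succeq0$, the right side is largest at $V=0$, and there it tends to $\xi$ as $\sigma\downarrow0$. Since $Z\succeq\hat X$, this proves 2). ∎

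**PROOF OF THEOREM 2.**

1\. *Feasibility.* Since $p_j\ge1/3$ and $\bar q\le1$, we have $B_j\succeq G/9$. So light objects satisfy $h^TB_j^{-1}h\le9\eta$. By the first assertion of Lemma 4, the method selects at most $(1-2\varepsilon)n+\varepsilon n\le n$ objects. Among any $s$ consecutive objects it selects at most

$$bs+J\varepsilon^2n+\varepsilon n\le ns/N+2\varepsilon n.$$

2\. *The initial part of the stream.* Let $\Omega$ be the event that $W\le\varepsilon n$ and none of the first $L_0$ objects lies in the support of $x^*$. For a given population, this event is determined by the first $L_1$ objects. Lemma 3, Markov's inequality and assumption 3 give

$$P(\Omega^c)\le O(\varepsilon)+3/n=O(\varepsilon).$$

On $\Omega$ the procedure does not stop, and there are $N'\ge(1-2\varepsilon)N\ge JL$ light objects. Define

$$H=G+\sum_{\text{heavy}}A_i,\qquad V=\sum_{\text{light}}x_i^*A_i,\qquad M^\circ=H+V .$$

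Let $M^+$ be $M^\circ$ plus the sum of $x_i^*A_i$ over the objects rejected in Step 2. These objects satisfy $A_i\preceq\eta G$, so $M^+$ and $M^\circ$ have the same range. On $\Omega$ we have $M^+\succeq M^*$, and both matrices are nonsingular.

Put $\Delta=\ln\det M^+-\ln\det M^\circ\ge0$. Apply Lemma 2 with $v_i=\sqrt{x_i^*}\,h_i$, $s=L_1$ and $D=G+\sum_{\text{heavy}}(1-x_i^*)A_i$. It gives

$$E[\Delta\mathbf 1_\Omega]=O(\varepsilon d). \tag{23}$$

On $\Omega$ let $\theta'=d^{-1}\operatorname{tr}(M^\circ)^{-1}H\in[0,1]$. Since $H\preceq M^\circ\preceq M^+$,

$$\operatorname{tr}\bigl[(M^\circ)^{-1}-(M^+)^{-1}\bigr]H\le\operatorname{tr}\bigl[I-(M^+)^{-1}M^\circ\bigr]\le\Delta .$$

The matrix $H$ consists of $G_0$ and the matrices of at most $\varepsilon n$ objects. By (4) and (7), $\operatorname{tr}(M^*)^{-1}H\le d\theta_\varepsilon+dn^{-4}$. Therefore

$$\theta'\le\theta_\varepsilon+n^{-4}+\Delta/d. \tag{24}$$

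The matrix $G_0$ is not part of the sample, but it is negligible. On $\Omega$, every object in the support of $x^*$ is either selected or satisfies $A_i\preceq G\preceq M+G_0$. Hence $M^*\preceq M+n(M+G_0)$. By (7), $G_0\preceq n^{-3}M^*$. It follows that $M^*\preceq4nM$, and then

$$G_0\preceq4n^{-2}M. \tag{25}$$

3\. *Separation of the blocks.* Fix the first $L_1$ objects so that $\Omega$ occurs, and write $E'$ for the conditional expectation. For the analysis, choose coordinates in which $M^\circ=I$. Let $S_j$ be the sum of the matrices selected in block $j$, and put

$$\pi_j=p_j/\bar q,\qquad Y_j=H+JS_j/\pi_j .$$

The weights $\varepsilon\pi_j$ add up to 1, and $M+G_0=\sum_j\varepsilon\pi_jY_j$. By concavity,

$$\ln\det(M+G_0)\ge\sum_j\varepsilon\pi_j\ln\det Y_j. \tag{26}$$

Condition also on the position of each heavy object. This fixes $B_j$ and leaves the light objects in uniformly random order. So Lemma 4 applies to block $j$. Denote its objects by $\mathcal X_j,\hat X_j,\tilde X_j$. Since $B_j=\pi_jp_jH_j$,

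$$Y_j=\tilde X_j/\pi_j+(H-p_jH_j),\qquad H-p_jH_j\succeq0 .$$

For $\hat Y_j=\hat X_j/\pi_j+(H-p_jH_j)$ the lemma therefore gives

$$E'\ln\det Y_j\ge E'\ln\det\hat Y_j-O(\sqrt\varepsilon\,d). \tag{27}$$

4\. *The estimate for one block.* Apply Lemma 1 with

$$V_1=V,\quad V_2=H_j,\quad V_3=H-H_j,\quad X=\hat X_j/\pi_j,\quad p=p_j,\quad q=\bar q .$$

The assumption on ranges holds because light vectors lie in the range of $G$. The matrix $Y$ of the lemma is $\hat Y_j$. Since $V+B_j\in\mathcal X_j$, inequality (18) gives

$$\operatorname{tr}X^{-1}(\bar qV+p_j^2H_j)=p_j\operatorname{tr}\hat X_j^{-1}(V+B_j)\le p_jd .$$

This equality is the reason for the weight $p_j^2/\bar q$ in Step 4. We obtain

$$\ln\det\hat Y_j\ge(1+\ln\bar q)(1-\theta')d-p_j(d-\operatorname{tr}H_j). \tag{28}$$

A given heavy object precedes block $j$ with probability

$$\frac{jL+1}{N'+1}\ge\frac{jL}N\ge(1-3\varepsilon)\frac jJ,$$

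and $G$ is always included in $H_j$. Hence

$$E'\operatorname{tr}H_j\ge(1-3\varepsilon)(j/J)\,\theta'd. \tag{29}$$

5\. *Summation.* Inequalities (26)-(29) give

$$\frac1dE'\ln\frac{\det(M+G_0)}{\det M^\circ}\ge(1-\theta')(1+\ln\bar q)-\frac\varepsilon{\bar q}\sum_{j=0}^{J-1}p_j^2\Bigl(1-\theta'\frac jJ\Bigr)-O(\sqrt\varepsilon).$$

For $a\le2/3$ the functions $p_a$ are uniformly Lipschitz and bounded away from zero. Replacing the Riemann sums by integrals, we see from (8) that the right side equals $T_a(\theta')-O(\sqrt\varepsilon)$.

Now use (24), (25), the bound $\ln\det M^\circ\ge\ln\det M^*-\Delta$, and the fact that the slope of $T_a$ lies in $[-1/2,0]$. On $\Omega$ they give

$$E'\ln\mathrm{eff}\ge T_a(\theta_\varepsilon)-2\Delta/d-O(\sqrt\varepsilon).$$

By (9), $T_a\le0$ on $[0,1]$. Jensen's inequality and $e^{-y}\ge1-y$ therefore yield

$$E'\,\mathrm{eff}\ge\exp T_a(\theta_\varepsilon)-2\Delta/d-O(\sqrt\varepsilon).$$

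Integrate over $\Omega$, using (23) and $P(\Omega^c)=O(\varepsilon)$. This proves (14). Assertion 1) follows because $T_a$ is nonincreasing and $T_a(a)=\ln R(a)$. Assertion 2) follows because $T_{a^*}\equiv\ln R^*$. ∎

## 4. DEPENDENCE OF THE EFFICIENCY ON CONCENTRATION

For $0<\theta\le1$ define the guaranteed efficiency

$$v(\theta,\delta,d,n)=\inf_{N\ge n}\ \sup_{\delta\text{-steady rules}}\ \inf_{\text{populations}}E\,\mathrm{eff}.$$

The inner infimum is over populations of $N$ vectors that span $\mathbb R^d$ and satisfy $\theta_\delta\le\theta$. Sizes $N$ admitting no such population are omitted. Define $v_{\rm all}$ in the same way, with the supremum over all rules. For $\theta=1$ the condition on concentration is empty.

**THEOREM 3.** Let $d\to\infty$ and $n/(d\ln d)\to\infty$ along any sequence. Then for every $\theta\in(0,1]$:

1) for steady rules,

$$\lim_{\delta\downarrow0}\ \liminf v=\lim_{\delta\downarrow0}\ \limsup v=R(\min\{\theta,a^*\});$$

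2) for arbitrary rules,

$$R(\min\{\theta,a^*\})\le\liminf_{\delta\downarrow0}\ \liminf v_{\rm all}\le\limsup_{\delta\downarrow0}\ \limsup v_{\rm all}\le U(\min\{\theta,3/5\}).$$

**PROOF.** First, $n/(d\ln n)\to\infty$. Indeed, $\ln n\le2\ln d$ when $n\le d^2$, and otherwise $n/(d\ln n)\ge\sqrt n/\ln n$.

Put $a=\min\{\theta,a^*\}$ and fix $J\ge\max\{20,2/\delta\}$. Theorem 2 eventually applies, for all $N$ at once. The method is $\delta$-steady, and $\theta_\varepsilon\le\theta_\delta\le\theta$. Hence $\liminf v\ge R(a)-C/\sqrt J$. Letting $J\to\infty$ gives both lower bounds, since $v_{\rm all}\ge v$.

For the upper bounds, apply the first assertion of Theorem 1 with the parameter $\min\{\theta,a^*\}-\delta$, and the second with the parameter $\min\{\theta,3/5\}-\delta$. Then let $\delta\downarrow0$. ∎

**REMARK 1.** Both $R(\theta)$ and $U(\theta)$ equal $1-\theta/2+O(\theta^2)$. So the first-order loss, one half of the concentration, is exact for arbitrary rules as well. It is attained without knowledge of $\theta$, because for $a=0$ inequality (14) reads $E\,\mathrm{eff}\ge e^{-\theta_\varepsilon/2}-C\sqrt\varepsilon$.

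**REMARK 2.** A second pass removes the loss. Perform Steps 1-3 in the first pass. Perform Step 4 in the second, with $a=0$ and with $H$ in place of every $H_j$. The right side of (28) is then zero, and the rest of the proof is unchanged. Under the assumptions of Theorem 2, this gives $E\,\mathrm{eff}\ge1-O(\sqrt\varepsilon)$ whatever the concentration.

## 5. NUMERICAL VALUES

The table gives the limits in Theorem 3, rounded to three decimals.

| Bound $\theta$ on concentration | Exact value for steady rules | Upper bound for all rules |
|---|---|---|
| 0.1 | 0.953 | 0.955 |
| 0.2 | 0.913 | 0.918 |
| 0.3 | 0.879 | 0.890 |
| 0.4 | 0.852 | 0.869 |
| 0.5 | 0.833 | 0.856 |
| 0.6 | 0.821 | 0.850 |
| 1 (no restriction) | 0.819 | 0.850 |

The last upper bound is $U(3/5)=(2/3)^{2/5}<0.8503$. Thus the freedom to save the budget for later can raise the limiting guarantee over all populations by less than $0.032$. The exact value for such rules remains open.

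These figures are limits. With the largest admissible $J$, the error in Theorem 2 is $O((d\ln n/n)^{1/14})$, and no attempt has been made to optimize this exponent.
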